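# Superlinear Convergence of the Nonsmooth Levenberg–Marquardt Algorithm Is Undecidable for Convex Quadratic Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Song and Gao solve the mixed complementarity problem by a Levenberg–Marquardt (LM) algorithm for its median equation, and they state that it converges superlinearly under a local error bound. We show that no algorithm can recognize the problems for which this conclusion is true. This holds in one fixed dimension, for convex quadratic programs on a fixed box with rational data, a unique solution and a local error bound. In exact arithmetic, two cases cannot be told apart: the unit-step iteration has Q-order at least $1+\delta$ from every nearby point, where $\delta$ is the exponent in the LM parameter, or it converges only linearly from an open set of points accumulating at the solution. A separate example, with seven variables and nonisolated solutions, attains every linear ratio in $(0,1)$.

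## 1. Introduction

*1.1. Background and Motivation.* The mixed complementarity problem (MCP) for a map $F$ on a box $X=[\underline x,\overline x]$ is equivalent to
$$H(x):=x-\operatorname{mid}(\underline x,\overline x,x-F(x))=0 .$$
Song and Gao [1] study the iteration
$$x_{k+1}=x_k-(V_k^TV_k+\lambda_kI)^{-1}V_k^TH(x_k),\qquad \lambda_k=\frac{\mu_k\|H(x_k)\|^\delta}{1+\|H(x_k)\|^\delta},\tag{1}$$
where $V_k\in\partial_BH(x_k)$ is computed from $x_k$ and $\mu_k$ stays between two positive constants. Their Algorithm NLM accepts a step if the ratio of actual to predicted reduction of $\frac12\|H\|^2$ exceeds a threshold $\eta_3\in[0,1/4)$.

Theorem 2 of [1] asserts order $1+\delta/2$, for $\delta\in(0,2]$, if $H$ is strongly semismooth, a local error bound holds and the iterates converge. Its proof uses a linearization estimate [1, (27)] that semismoothness does not supply when a step crosses a kink of $H$. It is natural to ask what the correct hypothesis is, at least for affine monotone $F$, where the error bound is automatic [2].

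We prove that no decidable hypothesis is both necessary and sufficient, even when $F(x)=Mx$ with $M$ symmetric positive semidefinite of a fixed size and $0$ is the only solution.

*1.2. Related Work and Challenge.* For smooth equations, an error bound gives quadratic convergence with suitable LM parameters [3, 4]. For semismooth equations, fast convergence is known if all elements of $\partial_BH$ at the solution are nonsingular [5]. The strongest results we know for degenerate complementarity systems use piecewise error bounds and subproblems with inequality constraints [6, 7]. These are sufficient conditions, and they do not settle the behavior of the unconstrained iteration (1). We know of no earlier undecidability result for its rate.

The closest negative results are those of Blondel et al. [8, 9], who prove that stability is undecidable for piecewise affine systems and for saturated linear systems. We follow their route through mortality of machines. We also borrow Hooper's idea of recursive restarts [10], Bennett's logging and undoing of steps [11], and the Cantor coding of stacks [12, 13]. Disser and Skutella [14] showed that the simplex method can implicitly solve every problem in NP.

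In [8, 9] the dynamics can be designed directly. Here one semidefinite matrix determines both the steps and the switching, and each step is nearly an orthogonal projection. After such a projection, most arguments of the median are tied. Our main observation is that the $O(\lambda_k)$ part of the step breaks these ties in a programmable way.

Section 2 collects preliminaries. Section 3 gives the construction and the main theorem. Section 4 presents the small example, and Section 5 draws consequences for convergence theory.

## 2. Preliminaries

Throughout, $X=[0,1]^m\times[-1,1]^{n-m}$, $x=(y,u)$ and $F(x)=Mx=(F_y,F_u)$. Near $0$,
$$H(x)=(\min\{y,F_y\},F_u).$$
A *pattern* $A\subseteq\{1,\dots,m\}$ is *admissible* at $x$ if it contains every index with $y_i<F_i$ and none with $y_i>F_i$. Let $V_A$ be $M$ with the rows in $A$ replaced by those of $I$. Then $H(x)=V_Ax$ for admissible $A$, and every element of $\partial_BH(x)$ is such a $V_A$.

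Fix $\delta,\bar\mu>0$. A *run* is a sequence (1) with arbitrary admissible patterns and arbitrary $\mu_k\in(0,\bar\mu]$. The accepted iterates of NLM, with stopping tolerance zero, form a run. If $P$ is the orthogonal projector onto $\ker V_A$ and $d=x-Px$, one step is
$$x^+=\lambda(V_A^TV_A+\lambda I)^{-1}x=Px+\lambda(V_A^TV_A)^\dagger d+O(\lambda^2)\|d\|.\tag{2}$$
The predicted reduction is at most $\frac12\|H(x)\|^2$, so NLM accepts every step that at least halves $\|H\|$.

**Lemma 1.** *If $0$ is an isolated solution, then $\|H(x)\|\ge c_1\|x\|$ near $0$, and every run started near $0$ satisfies $c_2\lambda_k\|x_k\|\le\|x_{k+1}\|\le c_3\|x_k\|$, with $c_1,c_2>0$ and $c_3<1$.*

*Proof.* The error bound follows from homogeneity and compactness. Let $\beta=\max_A\|V_A\|^2$. Diagonalizing $V_A^TV_A$ in (2) gives $\|x^+\|\ge\lambda\|x\|/(\beta+\bar\mu)$ and $\|x\|^2-\|x^+\|^2\ge\|V_Ax\|^2/(\beta+\bar\mu)$. □

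Thus, for $\mu_k$ bounded away from zero, linear convergence and order $1+\delta$ are the two extremes.

A *stack program* acts on configurations, which are $c$-tuples of finite or infinite words. It has finitely many instructions $\iota:(\alpha_1,\dots,\alpha_c)\to(\beta_1,\dots,\beta_c)$. An instruction applies if each stack $j$ begins with $\alpha_j$, and it replaces that prefix by $\beta_j$. At most one instruction applies to any configuration, and the program stops if none does. The control state is kept on one of the stacks. The program is *mortal* if it stops from every configuration.

Fix a deterministic universal two-stack machine $\mathcal U$ that never removes its bottom markers. Let $t_\pi\in\{1,2,\dots,\infty\}$ be its running time on input $\pi$.

**Lemma 2.** *From $\pi$ one can compute a stack program and a finite configuration, whose computation we call standard, with the following properties. The numbers of stacks, symbols and instructions do not depend on $\pi$.*

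*(i) If $t_\pi<\infty$, the program is mortal, and the standard computation has at least $t_\pi$ steps.*

*(ii) If $t_\pi=\infty$, the standard computation is infinite, and its stack heights at time $k$ are $o(k)$.*

*Proof.* We use stacks for the state and the data of $\mathcal U$, a log, a stack of return addresses, and token stacks $\mathsf T_0,\mathsf T_1$. Let $|\mathsf T_i|\le\infty$ count the tokens above the first other symbol. For $i=0,1$, procedure $\mathsf P_i$ is as follows.

1. Push the initial configuration of $\mathcal U$ on $\pi$ above whatever is stored. Push a marker on $\mathsf T_{1-i}$.
2. While $|\mathsf T_i|>0$: call $\mathsf P_{1-i}$; check; move a token from $\mathsf T_i$ to $\mathsf T_{1-i}$; perform and log a step of $\mathcal U$, and stop if $\mathcal U$ has halted.
3. While $|\mathsf T_{1-i}|>0$: undo the last logged step; move a token back; call $\mathsf P_{1-i}$; check.
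4. Remove what line 1 pushed, and return.

A *check* stops the program if $|\mathsf T_i|=0$. The program also stops if an operation does not find the symbols it expects, including a legal return address. The main loop repeatedly pushes a token on $\mathsf T_0$ and calls $\mathsf P_0$. The standard computation starts there, with only markers stored. Only lines 1 and 4 depend on $\pi$, and each needs a fixed number of instructions.

The *fuel* of a call of $\mathsf P_i$ is $|\mathsf T_i|$ on entry. A call with finite fuel $f$ makes subcalls with fuels $0,\dots,f-1,f-1,\dots,0$, unless it stops earlier. By induction, a call with $f<t_\pi$ returns with all stacks restored. Hence, if $t_\pi<\infty$, a call with $t_\pi\le f\le\infty$ stops the program. A returning call takes at least $2^f$ steps and, for fixed $\pi$, uses height $O(f^2+1)$. This proves (ii) and the length bound in (i).

Suppose that $t_\pi<\infty$ and some computation is infinite. We may pad all its words to infinite ones. Every call entered during it has fuel below $t_\pi$ and returns without effect, so we regard these calls as single steps. Then no loop lasts forever: the main loop and line 2 raise the fuel of successive calls, and line 3 lowers a finite fuel. So there are infinitely many returns to addresses that were stored initially, none of them to the main loop.

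Let the $k$th of these be a return from $\mathsf P_i$, and put $f_k=|\mathsf T_i|$. The computation resumes at a check in $\mathsf P_{1-i}$, so $|\mathsf T_{1-i}|\ge1$. Lines 2 and 3 preserve $|\mathsf T_0|+|\mathsf T_1|$, hence $f_{k+1}\ge f_k+1$. But if $f_k\ge1$, line 3 makes a call with fuel at least $f_k-1$. Thus $f_k\le t_\pi$ for all $k$, a contradiction. □

To each symbol $a$ assign a rational affine map $\phi_a$, all with one slope $\vartheta\in(0,1)$, so that the intervals $\phi_a([1,2])$ are disjoint and lie in $[\frac54,\frac74]$. For a word $\alpha=a_1a_2\cdots a_l$, put $\phi_\alpha=\phi_{a_1}\circ\dots\circ\phi_{a_l}$. Define
$$D_\iota=\prod_j\phi_{\alpha_j}([1,2]),\qquad D'_\iota=\prod_j\phi_{\alpha_j}([\tfrac54,\tfrac74]),\qquad f_\iota=(\phi_{\beta_j}\circ\phi_{\alpha_j}^{-1})_{j=1}^c .$$
Then $D_\iota'\subset\operatorname{int}D_\iota$. The boxes $D_\iota$ are disjoint, since two instructions require incomparable prefixes on some stack.

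**Lemma 3.** *(i) If $t_\pi<\infty$, there are no infinite sequences with $\xi_k\in D_{\iota_k}$ and $\xi_{k+1}=f_{\iota_k}(\xi_k)$.*

*(ii) Let $\iota_0,\iota_1,\dots$ be the instructions of the standard computation. There is $\xi_0$ such that, for all small $\nu>0$, the inequalities $\|\xi_{j+1}-f_{\iota_j}(\xi_j)\|\le\nu2^{-\delta j}$ for $j<k$ imply $\xi_k\in D'_{\iota_k}$, whenever $\iota_k$ exists.*

*Proof.* (i) Decode $\theta\in[1,2]$ as the longest word, finite or infinite, whose finite prefixes $\alpha$ all satisfy $\theta\in\phi_\alpha([1,2])$. The word of $\phi_\beta(\theta)$ is $\beta$ followed by the word of $\theta$. So the sequence would decode to an infinite computation.

(ii) Write a coordinate of $\xi_k$ as $\phi_\alpha(\theta_k)$, where $\alpha$ is the content of that stack at time $k$, and take $\theta_0=3/2$. An exact step leaves $\theta$ unchanged. By Lemma 2, $|\theta_{j+1}-\theta_j|\le\nu2^{-\delta j}\vartheta^{-o(j)}$. For small $\nu$ these changes sum to at most $1/4$, and the claim follows. □

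## 3. The Construction and Its Local Convergence Rate

We choose small positive rationals $\varepsilon,\omega,s$, in this order.

*Step 1: the data.* Let $z\in\mathbb R^N$ consist of *blocks* $z_{j,\iota}\in\mathbb R^{c+1}$, one for each *layer* $j\in\mathbb Z/4\mathbb Z$ and each instruction $\iota$. Put $\sigma_j(z)=\sum_\iota z_{j,\iota}$. Let $\hat f_\iota$ be the linear map with $\hat f_\iota(1,\xi)=(1,f_\iota(\xi))$, and set $(Lz)_{j,\iota}=\hat f_\iota\sigma_{j-1}(z)$.

For small $\varepsilon\le1/6$, completion of squares and the four-square theorem give $B_0\in\mathbb Q^{4N\times N}$ with
$$2B_0^TB_0=I+2\varepsilon(L+L^T)$$
and singular values in $[\frac12,1]$. Put $B=\binom{B_0}{B_0}$ and $Q=\operatorname{diag}(I,\frac13I)$. Vectors $u,v\in\mathbb R^{8N}$ are split accordingly, as $v=(v_1,v_2)$.

*Step 2: the signals.* The linear map
$$\Theta(a,b)=\big(B_0(a-2b),\,B_0(9a-12b)\big)$$
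is injective. Fix a rational left inverse $v\mapsto(a(v),b(v))$, and define the closed cone
$$Z=\{v:\langle a(v),b(v)\rangle\ge\|b(v)\|^2\}\cup\{v:\|v_2\|\ge20\|v_1\|\}.$$
Let $\Sigma_{j,\iota}$ be the polytope of all $\Theta(a,b)$ such that $a,b\ge0$ are supported in layers $j-2$ and $j-1$, respectively, and
$$\sigma_{j-2}(a)\in\{1\}\times[1,2]^c,\qquad \sigma_{j-1}(b)\in\varepsilon(\{1\}\times D'_\iota).$$
Here $\langle a,b\rangle=0$, $\|a\|\ge N^{-1/2}$ and $0<\|b\|\le2(c+1)\varepsilon$. So we can fix $\varepsilon$ such that all $\Sigma_{j,\iota}$ miss $Z$.

Let $U_{j,\iota}$ be the set of $v\notin Z$ for which $\sigma_{j-1}(b(v))$ is longer than each of the other three layer sums and is a positive multiple of some $(1,\xi)$ with $\xi\in\operatorname{int}D_\iota$. These are disjoint open cones, and $\Sigma_{j,\iota}\subset U_{j,\iota}$.

Add to $\Sigma_{j,\iota}$ a rational cube centered at $0$, so small that the sum stays in $U_{j,\iota}$. The sum generates a polyhedral cone
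$$\Omega_{j,\iota}=\{v:g_r(v)\ge0,\ 3\le r\le R\}\subset U_{j,\iota}\cup\{0\},$$
where the rational linear forms $g_r$ are positive on $\Sigma_{j,\iota}$. The dimension and the number of generators are bounded independently of $\pi$. Repeating forms, we may therefore take $R$ independent of $j,\iota,\pi$.

Let $h^j(v)$ be the first entry of $\sigma_j(b(v))$, and put
$$\chi_j=\varepsilon^{-1}\Big(h^{j-1}-\sum_{j'\ne j-1}h^{j'}\Big).$$
On $\Sigma_{j',\iota}$, this form equals $1$ if $j'=j$ and $-1$ otherwise. For block $(j,\iota)$ set $g_1=\chi_j$ and $g_2=2\chi_j$. For a coordinate $i$ of $z$, we write $g_{i1},\dots,g_{iR}$ for the forms of its block.

*Step 3: the matrix.* Choose positive rationals $\omega_1=\omega_2$ and $\omega_3=\dots=\omega_R=\omega$ with $2\sum_r\omega_r^2=1$. This ellipse has the rational point $(\omega_1,\omega)=(\frac12,0)$, so its rational points are dense and $\omega$ can be arbitrarily small.

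Each coordinate $i$ gets a *group* of $2R$ variables $y_{i,r,\pm}$, so $m=2RN$ and $n=m+8N$. Define
$$(Kz)_{i,r,\pm}=\pm\omega_rz_i,\qquad (Cv)_{i,r,\pm}=\omega_rg_{ir}(v).$$
Then $K^TK=I$ and $K^TC=0$. For $x=(y,u)$ put
$$z=K^Ty,\qquad v=u-Bz,\qquad e=y-Kz-s^2Cv,$$
and define the symmetric matrix $M=M_\pi$ by
$$x^TMx=\|e\|^2+s^3v^TQv.\tag{3}$$
It is positive semidefinite, and its kernel consists of the vectors $Jz:=(Kz,Bz)$. The solutions of the MCP are the minimizers of (3) on $X$. Since $Kz\ge0$ forces $z=0$, the only solution is $0$.

Differentiation gives $F_u=s^3Qv-s^2C^Te$ and $F_y=e-KB^TF_u$. With $\hat z=z+B^TF_u$, we get
$$(y-F_y)_{i,r,\pm}=\omega_r\big(\pm\hat z_i+s^2g_{ir}(v)\big).\tag{4}$$
Call $i$ *free* if $A$ misses its group, and let $S$ be the set of free coordinates. For an admissible pattern,
$$i\in S\ \Longrightarrow\ |\hat z_i|\le s^2g_{ir}(v)\quad\text{for all }r,\tag{5}$$
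so $v$ lies in the cone $\Omega$ of the block of $i$. In particular, $S$ lies in a single block whenever $v\ne0$. Since $V_Ax=0$ implies $x^TMx=0$, we also have
$$\ker V_A=\{Jp:\operatorname{supp}p\subseteq S\}.$$

Let $B_S$ consist of the columns of $B$ in $S$, and put
$$\Gamma_S=Q^{-1}(I+B_SB_S^T)^{-1}Q^{-1},\qquad \zeta_i(v)=-\frac{\sum_{(i,r,\pm)\in A}\pm\omega_r^2g_{ir}(v)}{\sum_{(i,r,\pm)\in A}\omega_r^2}\quad(i\notin S),$$
with $\zeta_i=0$ for $i\in S$. Constants in $O(s)$ depend only on the data fixed before $s$.

**Lemma 4.** *Let $s$ be small and let $\lambda$ be below a threshold depending on $s$. Put $\kappa=\lambda s^{-6}$ and $v^*=\Gamma_Sd_u$. For some $p$ supported in $S$, the step (2) satisfies*
$$x^+=Jp+\kappa\big((0,v^*)+O(s)\|d\|\big),\qquad v(x^+)=\kappa\big(v^*+O(s)\|d\|\big),$$
$$\hat z_i(x^+)=\kappa s^2\big(\zeta_i(v^*)+O(s)\|d\|\big)\qquad(i\notin S).$$

*Proof.* Let $\Lambda$ be the diagonal projector of $\mathbb R^m$ onto the indices outside $A$, and let $G=I-\Lambda KK^T$. By (4),
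$$V_Ax=(Gy-s^2\Lambda Cv-\Lambda KB^TF_u,\ F_u).$$
The matrix $G$ acts separately on the groups. On a nonfree group its determinant is $\sum_{(i,r,\pm)\in A}\omega_r^2>0$. On a free group it is the projector orthogonal to the corresponding column of $K$. So $G$ is a bijection of $E=\{\eta:(K^T\eta)_S=0\}$.

Put $Y\psi=\Lambda(K\zeta(\psi)+C\psi)$. The definition of $\zeta$ says that $K^T(I-\Lambda)(K\zeta(\psi)+C\psi)=0$. Hence $K^TY=\zeta$ and $GY=\Lambda C$. We parametrize the complement $\{x:z_S=0\}$ of $\ker V_A$ as $x=\Phi(\eta,\psi)$, where
$$y=\eta+s^{-1}Y\psi,\qquad v=s^{-3}\psi,\qquad \eta\in E.$$
On unit vectors, $s^3\Phi(\eta,\psi)=(0,\psi)+O(s)$ and $F_u=Q\psi+O(s)$. Therefore $V_A\Phi=W+O(s)$, where
$$W(\eta,\psi)=(G\eta-\Lambda KB^TQ\psi,\ Q\psi)$$
is injective and independent of $s$.

Write $w=(V_A^TV_A)^\dagger d$ as a kernel vector plus $\Phi(\eta,\psi)$. Multiplying $V_A^TV_Aw=d$ by $\Phi^T$ gives
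$$s^3(\eta,\psi)=(W^TW)^{-1}(0,d_u)+O(s)\|d\|.$$
The main term minimizes $\frac12\|W(\eta,\psi)\|^2-\langle d_u,\psi\rangle$. Minimizing over $\eta\in E$ leaves
$$\tfrac12\|B_S^TQ\psi\|^2+\tfrac12\|Q\psi\|^2-\langle d_u,\psi\rangle,$$
whose minimizer is $v^*$. Thus $s^6\Phi(\eta,\psi)=(0,v^*)+O(s)\|d\|$. For $i\notin S$,
$$\hat z_i(w)=s^{-1}\zeta_i(\psi)+(K^T\eta+B^TF_u(w))_i,$$
and the last term is $O(s^{-3})\|d\|$. Insert these formulas in (2), whose remainder is absorbed for small $\lambda$. □

**Lemma 5.** *Let $z_S=0$ and $PJz=Jz^+$. If $z^+=0$ or $S$ lies in one block, then*
$$\Gamma_SB(z-z^+)=\Theta(z,z^+).$$
*If $S$ is the block $(j,\iota)$ and $z$ is supported in layer $j-1$, then $z^+_S=\varepsilon\hat f_\iota\sigma_{j-1}(z)$.*

*Proof.* We have $J^TJ=I+B^TB=2(I+\varepsilon(L+L^T))$. The normal equation $(J^TJ(z-z^+))_S=0$ gives the second claim. It also reads
$$B_S^TB(z-z^+)=z^+_S.\tag{6}$$
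Note that $B_S^TQ^{-1}B=2B_S^TB$, and that $B_S^TB_S=I$ if $S$ lies in one block. In both cases of the lemma, multiplication by $I+B_SB_S^T$ now verifies
$$(I+B_SB_S^T)^{-1}Q^{-1}B(z-z^+)=Q^{-1}B(z-z^+)-Bz^+ .$$
Apply $Q^{-1}$. □

**Theorem 1.** *There are fixed $m,n$ and an algorithm that computes from $\pi$ a rational $\varepsilon\in(0,\frac16]$ and a symmetric positive semidefinite $M_\pi\in\mathbb Q^{n\times n}$ with the following properties. The MCP with $F(x)=M_\pi x$ on $[0,1]^m\times[-1,1]^{n-m}$ has the unique solution $0$ and a local error bound there. For all $\delta,\bar\mu>0$:*

*(a) If $t_\pi<\infty$, every run started near $0$ converges to $0$ with $\|x_{k+1}\|=O(\|x_k\|^{1+\delta})$ as $k\to\infty$. Every sequence of NLM that converges to $0$ satisfies the same estimate.*

*(b) There is a nonempty open cone such that every run started in it, near enough to $0$, satisfies*
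$$\frac\varepsilon3\le\frac{\|x_{k+1}\|}{\|x_k\|}\le3\varepsilon\qquad\text{for all }k<t_\pi-1 .$$
*NLM accepts all these steps. In particular, its convergence is only linear if $t_\pi=\infty$.*

*Proof.* Lemma 1 gives the error bound and the local convergence of all runs.

(a) Write $p\approx q$ if $q\ne0$ and a positive multiple of $p$ equals $q+O(s)\|q\|$. The unit vectors of $\Omega_{j,\iota}$ form a compact subset of $U_{j,\iota}$. So for small $s$,
$$v\in\Omega_{j,\iota},\quad v\approx q\quad\Longrightarrow\quad q\in U_{j,\iota}.\tag{7}$$
In particular, $v\approx q\in Z$ forces $S=\emptyset$. When $S=\emptyset$, Lemma 4 gives
$$x^+=\kappa\big((0,u_1,9u_2)+O(s)\|x\|\big).\tag{8}$$
Let
$$\mathcal T=\{x\ne0:\ 50(\|y\|+\|u_1\|)\le\|u_2\|\}.$$
On $\mathcal T$ we have $v\in Z\setminus\{0\}$, because $\|B_0\|\le1$. By (8), a run that enters $\mathcal T$ stays there and satisfies $\|x_{k+1}\|=O(\lambda_k\|x_k\|)$.

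Suppose that $\|x_{k+1}\|/(\lambda_k\|x_k\|)$ is unbounded on a run converging to $0$. This run never enters $\mathcal T$. By (2), $x_k/\|x_k\|\to Jz^0\ne0$ along a subsequence. After a diagonal selection, for each $l\ge0$ the pattern at step $k+l$ is eventually constant along the subsequence. Let $S_l$ and $P_l$ be its free set and projector. Then
$$x_{k+l}/\|x_k\|\to Jz^l,\qquad Jz^{l+1}=P_lJz^l .$$
Passing to the limit in (5) shows that $z^l$ vanishes on $S_l$, which contains the support of $z^{l+1}$. So if $z^l\ne0$, Lemma 4 gives, for large $k$ in the subsequence,
$$v(x_{k+l+1})\approx\Gamma_{S_l}B(z^l-z^{l+1})\ne0.\tag{9}$$

*Case 1: all $z^l$ are nonzero.* By (5) and (9), for $l\ge1$ the set $S_l$ is a nonempty subset of a block $(j_l,\iota_l)$. By Lemma 5, (7) and (9),
$$\Theta(z^l,z^{l+1})\in U_{j_{l+1},\iota_{l+1}}\qquad(l\ge1).$$
So $\sigma_{j_{l+1}-1}(z^{l+1})$ is a positive multiple of some $(1,\xi_{l+1})$ with $\xi_{l+1}\in D_{\iota_{l+1}}$. All its entries are positive. Hence $S_l$ is a whole block and $j_{l+1}=j_l+1$. Lemma 5 now gives $\xi_{l+1}=f_{\iota_l}(\xi_l)$ for $l\ge2$, contrary to Lemma 3(i).

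*Case 2: $z:=z^l\ne0$ and $z^{l+1}=0$ for some $l$.* Take $k$ large, and let $x',x'',x'''$ be the three iterates after $x_{k+l}$. By Lemmas 4 and 5, a positive multiple of $x'$ equals
$$Jp+(0,\Theta(z,0))+O(s)\|z\|,\qquad\operatorname{supp}p\subseteq S_l .$$
Here $p\perp z$, and $B_0p\perp B_0z$ by (6). Since $v(x')\approx\Theta(z,0)\in Z$, formula (8) applies and gives $x''\approx(0,q)$, where
$$q=\big(B_0(p+z),\,9B_0(p+9z)\big)=\Theta(p+25z,\,12z).$$
The error is uniform in $p$, because $\|q\|$ is comparable to $\|p\|+\|z\|$. As $\langle p+25z,12z\rangle\ge\|12z\|^2$, we have $q\in Z$. So (8) applies again:
$$x'''\approx\big(0,\,B_0(p+z),\,81B_0(p+9z)\big).$$
Orthogonality gives $\|B_0(p+9z)\|\ge\|B_0(p+z)\|$. Thus $x'''\in\mathcal T$, a contradiction.

Hence $\|x_{k+1}\|=O(\lambda_k\|x_k\|)=O(\|x_k\|^{1+\delta})$ on every run converging to $0$. For a convergent sequence of NLM, apply this to the accepted iterates. Since $\|Px\|\le\|x^+\|$, formula (2) shows that every trial point computed at $x_k$ is $o(\|x_k\|)$. So eventually no step is rejected.

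(b) Say that a group has *type* 0 if $A$ contains all four of its indices with $r\le2$. It has type 1 if, among these four, $A$ omits just one, with $r=1$. It has type 2 if $A$ omits just two, of equal sign. Suppose that $i$ lies in layer $j$ and $\chi_j(v)<0$, and put $\theta=|\hat z_i|/|s^2\chi_j(v)|$. By (4),
$$\text{the type is always}\le2,\qquad\text{it is}\le1\text{ if }\theta<2,\qquad\text{it is }0\text{ if }\theta<1.\tag{10}$$
For $q$ in any of the polytopes $\Sigma$, the definition of $\zeta_i$ gives
$$|\zeta_i(q)|=0,\ \tfrac13,\ \tfrac32\quad\text{up to }O(\omega),\quad\text{for types }0,1,2.\tag{11}$$
Fix $\omega$ so that these errors are below $\frac14$ and below half the minimum of each $g_r$ on its own polytope.

Let $\iota_0,\iota_1,\dots$ be the standard computation, and let $\iota_{-1}$ be arbitrary. Write $[j,\iota;\xi]$ for the vector with block $(j,\iota)$ equal to $(1,\xi)$ and all other blocks zero. For small $\nu\in(0,s]$, and then small $h_0>0$, we prove the following by induction, as long as $\iota_k$ exists.

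- **(I)** $x_k=h_k(Jz_k+\Delta_k)$, where $z_k=[k-1,\iota_{k-1};\xi_k]$, $\xi_k\in D'_{\iota_k}$, $0<h_k\le2^{-k}h_0$ and $\|\Delta_k\|<\nu2^{-\delta k}$.
- **(II)** Every admissible pattern at $x_k$ has $S$ equal to block $(k,\iota_k)$. Its types on layers $k-1,k-2,k-3$ are at most $2,1,0$, respectively.

To start, take $\xi_0$ from Lemma 3(ii), and let $v^0$ be a small positive multiple of a point of $\Sigma_{0,\iota_0}$. At $(Kz_0+s^2Cv^0,\,Bz_0+v^0)$ we have $v=v^0$ and $\hat z=z_0+s^3B^TQv^0$. For small $s$, (4), (5) and (10) give (II) through strict inequalities. So (I) and (II) hold for $x_0/h_0$ in a neighborhood of this point. This neighborhood generates the open cone.

Assume (I) and (II) up to time $k$. By Lemma 5, $Px_k=h_{k+1}Jz_{k+1}$ with
$$h_{k+1}/h_k=\varepsilon+O(\|\Delta_k\|),\qquad \xi_{k+1}=f_{\iota_k}(\xi_k)+O(\|\Delta_k\|).$$
Lemma 3(ii) gives $\xi_{k+1}\in D'_{\iota_{k+1}}$. By (2), $\|\Delta_{k+1}\|=O(\lambda_k)=O(h_0^\delta2^{-\delta k})$, with constants independent of $k$ and $h_0$. This proves (I) at time $k+1$.

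Next, $q=\Theta(z_k,\varepsilon z_{k+1})$ lies in $\Sigma_{k+1,\iota_{k+1}}$. Since $\nu\le s$, Lemmas 4 and 5 give, at $x_{k+1}$,
$$v=\kappa h_k(q+O(s)),\qquad \hat z_i=\kappa h_ks^2(\zeta_i(q)+O(s))\quad\text{for }i\text{ outside layer }k.$$
We have $\chi_j(q)=-1$ for $j\ne k+1$. By (10) and (11), the new types on layers $k,k-1,k-2$ are at most $2,1,0$. Layer $k+1=k-3$ had type 0. So on block $(k+1,\iota_{k+1})$ we have $|\zeta_i(q)|<\frac12g_{ir}(q)$ for all $r$. By (4) this block is free, and by (5) no other coordinate is. This proves (II).

Finally, $\|Jz_k\|=\sqrt2\,\|(1,\xi_k)\|$ and $\|H(h_kJz_k)\|=h_k\|(1,\xi_k)\|/\sqrt2$. The norm of $(1,\xi)$ varies by a factor less than 2 on $[1,2]^c$. So for small $\nu$, the successive ratios of both $\|x_k\|$ and $\|H(x_k)\|$ lie in $[\varepsilon/3,3\varepsilon]$. As $3\varepsilon\le\frac12$, the steps are accepted.

It remains to note that the construction is effective. There are finitely many patterns. The constants that govern the choice of $\varepsilon$, the cubes, $\omega$ and $s$ are norm bounds for explicit matrices rational in these parameters, or positive minima of semialgebraic functions on compact sets defined over $\mathbb Q$. Tarski's decision procedure gives rational bounds for them. None depends on $\delta$ or $\bar\mu$. □

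## 4. An Explicit Example

The ratio in Theorem 1(b) is small and the dimension is large. The same tie-breaking mechanism gives any linear ratio with seven variables. For $j\in\mathbb Z/4\mathbb Z$ and $a>0$, let $b_j=(\sqrt a,\cos\frac{j\pi}2,\sin\frac{j\pi}2)$, where $\pi$ now has its usual meaning.

**Proposition 1.** *Let $F$ be the gradient of $\frac s2\|u-\sum_jy_jb_j\|^2$ on $[0,1]^4\times[-1,1]^3$, with $s>0$ small depending on $a$. From all points of a nonempty open cone that are near enough to $0$, every run converges to $0$ and*
$$\|H(x_{k+1})\|/\|H(x_k)\|\to\rho:=a/(a+2).$$
*With $\eta_3=0$, the value used in the experiments of [1], NLM accepts every step.*

*Proof.* Let $v=u-\sum_jy_jb_j$, so that $F_u=sv$ and $F_i=-sb_i^Tv$. The product $b_i^Tb_j$ equals $a+1$, $a$, $a-1$ at cyclic distance $0,1,2$. For the pattern $A_j=\{i:i\ne j\}$, the kernel is spanned by $p_j=(e_j,b_j)$, where $e_j$ is a coordinate vector. Also $Pp_{j-1}=\rho p_j$.

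Let $w_j=(V_{A_j}^TV_{A_j})^\dagger(\rho p_j-p_{j-1})$. In the coordinates $(y,v)$,
$$\|V_{A_j}x\|^2=\sum_{i\ne j}y_i^2+s^2v^T(I+b_jb_j^T)v .$$
So $y_i(w_j)$ is independent of $s$ for $i\ne j$, and
$$v(w_j)=s^{-2}(I+b_jb_j^T)^{-1}(\rho b_j-b_{j-1})=s^{-2}(\gamma b_j-b_{j-1}),\qquad\gamma=\frac{a(a+3)}{(a+2)^2}\in(0,1).$$
For small $s$ and $i\ne j$, the sign of $y_i-F_i$ at $w_j$ is therefore that of $b_i^T(\gamma b_j-b_{j-1})$. For $i=j+1,j+2,j+3$, this product equals
$$4/(a+2)^2>0,\qquad\gamma(a-1)-a<0,\qquad\gamma a-a-1<0.$$
At $-p_j$, these three differences vanish and $y_j-F_j=-1$.

Suppose that $x_k=h_k(-p_{k-1}+\Delta_k)$ with $h_k>0$ and $\Delta_k$ small, and that $A_k$ is its only admissible pattern. By (2),
$$x_{k+1}=-h_{k+1}p_k+\lambda_kh_k\big(w_k+O(\|\Delta_k\|+\lambda_k)\big),\qquad h_{k+1}/h_k=\rho+O(\|\Delta_k\|).$$
So $A_{k+1}$ is the only admissible pattern at $x_{k+1}$, and $\Delta_{k+1}=O(\lambda_k)$. The induction starts at small positive multiples of points near $-p_{-1}+\tau w_{-1}$, with $\tau>0$ small. Since $\|H(x_k)\|=h_k(1+O(\|\Delta_k\|))$, the residual decreases at every step, with ratio tending to $\rho$. □

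A local error bound holds here by [2], since $F$ is affine. So the distance to the solution set is comparable to $\|H(x_k)\|$, and it too converges only linearly.

## 5. Application to Convergence Criteria

Call an instance *fast* if every sequence of NLM that starts near enough to $0$ and converges to $0$ does so superlinearly. Superlinear may mean R-superlinear, Q-superlinear, or Q-order at least any fixed number in $(1,1+\delta]$. It may also mean the order $1+\delta/2$ for step lengths stated in [1], since in both cases of Theorem 1 the step lengths are eventually comparable to $\|x_k\|$.

**Corollary 1.** *Fix the parameters of NLM, and consider the rational symmetric positive semidefinite instances with unique solution $0$ on the box of Theorem 1.*

*(i) It is undecidable whether an instance is fast. Every decidable sufficient condition for being fast misses an instance on which all nearby runs have Q-order at least $1+\delta$.*

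*(ii) For every computable function $\Psi$ from rational matrices to $\mathbb N$, there is a fast instance $M$ for which $\|x_{\Psi(M)}\|/\|x_0\|$ does not tend to $0$ as $x_0\to0$.*

*Proof.* By Theorem 1, $M_\pi$ is fast exactly when $t_\pi<\infty$. A decidable sufficient condition covering all these $M_\pi$ would solve the halting problem. This proves (i). Likewise, some $\pi$ satisfies $\Psi(M_\pi)+1<t_\pi<\infty$, since otherwise halting could be decided by a bounded simulation. Theorem 1(b) then gives (ii). □

## 6. Conclusions

Under a local error bound alone, the rate stated in [1] fails, and the problems on which it holds form an undecidable set, already among convex quadratic programs of one fixed size. Even on fast instances, no computable function of the data bounds the length of the linear phase, however close the starting point is.

These results concern exact arithmetic. For NLM with its acceptance test, Theorem 1(a) assumes convergence, as [1] does; for the unit-step iteration, convergence is proved. We have not tried to minimize the dimension, and we do not know the smallest one in which undecidability occurs.
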